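\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\avg}[1]{\big\langle#1\big\rangle_I}
\DeclareMathOperator{\sign}{sign}

\title[Tomography with a single detector cell]{Minimax rates in statistical inverse learning for X-ray tomography with a single detector cell}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In the semidiscrete model of X-ray tomography, the number $N$ of random angles tends to infinity while the number of detector cells stays finite. The known convergence rates for this model rest on source conditions, and do not tell what such a detector can resolve.

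We answer this question for images with curved $C^\beta$ edges on an unknown $H^s$ background, where $\beta>2$ and $1+\frac1{2\beta}<s<\frac{2\beta+1}4$. At fixed noise level, the smallest error with which the edges can be located, over all estimators and all detectors with a given number of cells, has the exact order $(\log N/N)^\alpha$, with $\alpha=\frac{\beta}{2\beta+1}\cdot\frac{2s}{2s+1}$. It is attained by \emph{one} cell behind a binary mask that is the same for all angles. At low noise, such a cell locates the edges to within $(\log N/N)^\beta$ from $N$ scalar measurements, which is optimal up to logarithms. Linear estimators, in contrast, are not uniformly consistent. We also prove that one cell with a generic smooth profile determines every $L^2$ image in a convex domain if and only if the rotation axis is not in the interior of the domain.
\end{abstract}

\maketitle

\section{Introduction}

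A tomographic scanner samples two variables, the angle of the rays and their offset. Statistical inverse learning \cite{BM,BBHR} regards the angle as a random design point and studies the error as the number of angles grows. The offset is sampled by the hardware. In the semidiscrete Radon transform used by Bubba and Ratti \cite{BR}, each of $M$ detector cells averages the projection against a profile $\rho_i$. With $e_\theta=(\cos\theta,\sin\theta)$, this leads to the task
\begin{multline*}
\textbf{(finite detector problem)}\quad\textit{given }\{(\theta_n,g_n)\}_{n=1}^N\textit{ with}\\
g_n=\Big(\int f(x)\rho_i(x\cdot e_{\theta_n})\,dx\Big)_{i=1}^M+\delta\epsilon_n,\quad\textit{recover }f.
\end{multline*}
For shearlet-based $\ell^p$ penalties with $1<p<2$, the rates $(\delta^2/N)^{1/3}$ and $N^{-1}$ in Bregman distance are proved in \cite{BR}, for fixed and for decreasing noise respectively. They require a source condition and come without lower bounds. The advantage of sparse over quadratic penalties is supported there by experiments.

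The limit $N\to\infty$ with $M$ fixed is a peculiar one. Even in this limit, we only know $M$ functions of one variable, and we are asked for a function of two. A source condition sidesteps the difficulty, since it restricts attention to images that the penalty selects among all those with the same data. Three questions remain. Can a finite detector determine the image at all? How accurately can it locate the edges of the cartoon-like images for which shearlets were designed? Is a nonlinear method really needed?

The goal of this paper is to answer these questions. The main finding is that a single cell suffices, if its profile is suitably chosen. As the object rotates, each line tangent to an edge slides along the profile and reads it like a code. The position of the line can then be decoded from the one signal that the cell records.

\subsection{Related research}
Cand\`es and Donoho \cite{CD} found the minimax exponent for images with $C^2$ edges when the whole sinogram is observed in white noise. Edge estimation from direct data, including the use of local polynomials, is treated in \cite{KT}. For random angles, Alberti, Felisi, Santacesaria and Trapasso \cite{AFST} proved that a number of projections proportional to the wavelet sparsity suffices, up to logarithms. Each of their projections is known at all offsets, and they list the sampling of the offset as an open question. Recently, Rastogi, Bubba, Helin and Ratti \cite{RBHR} obtained minimax rates for $\ell^1$ regularization under variational source conditions. They assume an injective forward operator, which excludes every finite detector when all images in a disc around the axis are allowed.

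Single-pixel cameras \cite{Duarte} and ghost tomography \cite{Kingston} use one cell, but change the mask between measurements. The single pixel X-ray transform of \cite{LUZZ,FKB} is a different, nonlinear operator, with no mask and a source that moves through space. The physical idea closest to ours is the rotating modulation collimator, in which periodic grids rotate in front of one detector to locate point sources (see, for example, \cite{KWF}). We are not aware of earlier uniqueness theorems or minimax rates for extended objects seen through one static mask.

Two ingredients of the proofs have clear precedents. The square root singularity of a sinogram along tangent lines is classical \cite{RZ}, and we need a quantitative version of it. In section~\ref{sec:unique}, we separate fractional powers by Carlson's theorem and the poles of Gamma functions, an idea taken from the entanglement principle of \cite{FKU}.

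\subsection{Contribution}
The results are the following, with $\alpha$ as in the abstract.
\begin{itemize}
\item Theorem~\ref{thm:unique} characterizes the convex domains on which a finite detector can be injective. Whenever this is possible, one generic smooth cell is enough. This covers the domain $[0,1]^2$ of \cite{BR}.
\item Theorems~\ref{thm:upper} and~\ref{thm:lower} form the main result. One cell with a binary profile locates curved edges, in Hausdorff distance, at the rate
\[
\Big(\frac{\delta^2\log N}{N}\Big)^{\alpha}+\Big(\frac{\log N}{N}\Big)^{\beta},
\]
and no source condition is needed. No finite detector improves the first term by more than a constant factor, or the second by more than logarithmic factors when the noise is polynomially small.
\item The optimal profile depends on $N$ and $\delta$. In corollary~\ref{cor:fixed} we construct one continuous profile that gives a polynomial rate for all $N$.
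\item Proposition~\ref{prop:linear} shows that no linear estimator, and in particular no quadratic Tikhonov scheme, is uniformly consistent, even on translates of a disc.
\end{itemize}
The global rate concerns unions of convex inclusions, which may be nested or overlap. For edges of arbitrary shape, the same rate is proved on the parts whose normal direction is regular, in the sense of subsection~\ref{ssec:class}. The estimator is a sparse local fit rather than a convex program.

\subsection{Organization of the paper}
Section~\ref{sec:setting} fixes the model and the image classes, and section~\ref{sec:unique} deals with uniqueness. The coded cell and its convergence rates are in section~\ref{sec:codes}, and the lower bounds are in section~\ref{sec:lower}. Open problems are collected in section~\ref{sec:outlook}.

\section{Setting the stage}\label{sec:setting}

\subsection{Notation and observation model}
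Images are real functions supported in the closed unit disc $\D$, whose centre is the rotation axis. Let $e_\theta^\perp=(-\sin\theta,\cos\theta)$ and $\cR f(\theta,\tau)=\int f(\tau e_\theta+te_\theta^\perp)\,dt$. For a profile $\rho$ we set
\[
A_\rho f(\theta)=\int\cR f(\theta,\tau)\rho(\tau)\,d\tau=\int f(x)\rho(x\cdot e_\theta)\,dx .
\]
A \emph{detector with $M$ cells} is an operator $A=(A_{\rho_1},\dots,A_{\rho_M})$ with measurable profiles $\rho_i\colon[-1,1]\to[0,1]$. We observe the angles $\theta_n$ and
\begin{equation}\label{eq:data}
g_n=Af(\theta_n)+\delta\epsilon_n,\qquad n=1,\dots,N,
\end{equation}
where the $\theta_n$ are uniform on $[0,2\pi)$, the $\epsilon_n$ are standard Gaussian in $\R^M$, and all these variables are independent.

The Fourier slice theorem gives $A_\rho f(\theta)=\frac1{2\pi}\int\hat f(\omega e_\theta)\overline{\hat\rho(\omega)}\,d\omega$ for $\rho\in L^2(\R)$. By the Cauchy--Schwarz inequality and polar coordinates,
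\begin{equation}\label{eq:smoothing}
\norm{A_\rho f}_{L^2(0,2\pi)}^2\lesssim\norm{f}_{H^s}^2\int|\hat\rho(\omega)|^2|\omega|^{-2s-1}\,d\omega .
\end{equation}

A function is $C^\beta$ if its derivative of order $\lceil\beta\rceil-1$ is H\"older continuous with exponent $\beta-\lceil\beta\rceil+1$. We call the corresponding H\"older constant the $C^\beta$ seminorm. Throughout,
\begin{equation}\label{eq:range}
\beta>2,\qquad 1+\frac1{2\beta}<s<\frac{2\beta+1}4,\qquad\alpha=\frac{\beta}{2\beta+1}\cdot\frac{2s}{2s+1}.
\end{equation}
The constants $c,C$ and those implicit in $\lesssim$ and $\simeq$ may depend on $\beta$, $s$, $M$ and the constant $B$ below, but not on $f$, $N$ or $\delta$.

\subsection{Cartoon-like images}\label{ssec:class}
Fix a large constant $B$. The class $\cE$ consists of the images
\[
f=f_0+\sum_i c_i1_{K_i},\qquad\norm{f_0}_{H^s(\R^2)}\le B,\qquad 1/B\le|c_i|\le B,
\]
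with at least one and at most $B$ terms in the sum. The background $f_0$ is supported in $\D$. Each $K_i\subset\D$ is bounded by a Jordan curve $\Gamma_i$ of length at most $B$, whose arclength parametrization has $C^\beta$ norm at most $B$. The edge set is $\Gamma=\bigcup_i\Gamma_i$. The loss $d(\widehat\Gamma,\Gamma)$ is the minimum of $1$ and the Hausdorff distance.

A \emph{contact} at the angle $\theta$ is a pair $(i,x)$ such that $x\in\Gamma_i$ and $e_\theta$ is normal to $\Gamma_i$ at $x$. A direction is \emph{regular} if, at every angle within $1/B$ of it:
\begin{itemize}
\item[(E1)] the curvature at each contact has modulus at least $1/B$;
\item[(E2)] the points of distinct contacts are at least $1/B$ apart;
\item[(E3)] the centre of curvature at each contact is at least $1/B$ away from the axis.
\end{itemize}
We denote by $\cF\subset\cE$ the class of images for which all directions are regular. For $B$ large, it contains any given phantom made of ellipses, provided that no two are tangent and that their evolutes miss the axis. For general disjoint curves whose evolutes miss the axis, Sard's theorem shows that almost every direction is regular for some $B$. A condition like (E3) cannot be avoided, since a radial image produces only $M$ numbers, however many angles are used.

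Near a regular direction, the contacts form a bounded number of $C^{\beta-1}$ branches $x_j(\theta)$. Put $H_j(\theta)=x_j(\theta)\cdot e_\theta$. Then $H_j'=x_j\cdot e_\theta^\perp$, so $H_j$ is bounded in $C^\beta$. The signed radius of curvature is $H_j+H_j''$, and we denote its sign by $\iota_j$. The centre of curvature is $H_j'e_\theta^\perp-H_j''e_\theta$. Hence (E2) and (E3) give
\begin{equation}\label{eq:nondeg}
|H_j-H_{j'}|+|H_j'-H_{j'}'|\ge 1/B\quad(j\ne j'),\qquad|H_j'|+|H_j''|\ge1/B .
\end{equation}

\section{Warm-up: when does one cell determine the image?}\label{sec:unique}

We begin with exact data at all angles, and with no assumption on the image beyond its support. For noninteger $\lambda>0$, let
\[
\rho^\lambda(\tau)=|\tau|^\lambda\Big(\frac{\sign\tau}{\cos(\pi\lambda/2)}-\frac1{\sin(\pi\lambda/2)}\Big),\qquad
\mu_\lambda h(\phi)=\int_0^1h(te_\phi)t^{\lambda+1}\,dt .
\]
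We use Carlson's theorem \cite[\S5.81]{Titchmarsh}: a function that is holomorphic and $O(e^{c|z|})$ in a right half-plane, with $c<\pi$, and that vanishes at all large integers, is identically zero. In this section only, $\Gamma$ is the Gamma function.

\begin{lemma}\label{lem:powers}
Let $h\in L^2(\D)$ vanish for $x_1<0$, let $m\ge0$ be an integer, and let $\lambda_1,\dots,\lambda_J\in(m,m+1)$ be distinct. If $\sum_iA_{\rho^{\lambda_i}}h$ is a trigonometric polynomial, then $\mu_{\lambda_i}h=0$ for every $i$.
\end{lemma}

\begin{proof}
By homogeneity, $A_{\rho^\lambda}h$ is the convolution of $\mu_\lambda h$ with $\rho^\lambda(\cos\phi)$ on the circle. The classical integral
\[
\int_{-\pi/2}^{\pi/2}\cos^\lambda\phi\,e^{-in\phi}\,d\phi=\frac{\pi2^{-\lambda}\Gamma(\lambda+1)}{\Gamma(1+\frac{\lambda+n}2)\Gamma(1+\frac{\lambda-n}2)}
\]
and the reflection formula give
\[
\int_0^{2\pi}\rho^\lambda(\cos\phi)e^{-in\phi}\,d\phi=c_\lambda(-1)^{\lfloor|n|/2\rfloor}\gamma_\lambda(|n|),\qquad
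\gamma_\lambda(z)=\frac{\Gamma(\frac{z-\lambda}2)}{\Gamma(1+\frac{z+\lambda}2)},
\]
with $c_\lambda=2^{1-\lambda}\Gamma(\lambda+1)$. By Stirling's formula, $\gamma_\lambda(z)=O(|z|^{-\lambda-1})$ as $z\to\infty$ with $\operatorname{Re}z\ge0$.

The functions $G_i(z)=\int_{-\pi/2}^{\pi/2}\mu_{\lambda_i}h(\phi)e^{-iz\phi}\,d\phi$ are entire and $O(e^{\pi|\operatorname{Im}z|/2})$. For both signs, $\sum_ic_{\lambda_i}\gamma_{\lambda_i}(z)G_i(\pm z)$ vanishes at all large integers. By Carlson's theorem, this meromorphic function is zero. Now $\gamma_{\lambda_i}$ has simple poles exactly at $\lambda_i-2j$, $j=0,1,\dots$, and these sets are disjoint for different $i$. Therefore $G_i(\pm(\lambda_i-2j))=0$ for all $j\ge0$.

Fix $i$ and write $\lambda=\lambda_i$. Since $\lambda\notin\Z$, the points $\pm(\lambda-2j)$ are all distinct. Thus
\[
G_i(z)\,\Gamma\Big(\frac{z-\lambda}2\Big)\Gamma\Big(\frac{-z-\lambda}2\Big)=-\frac{\pi G_i(z)\gamma_\lambda(z)}{\sin(\pi(z+\lambda)/2)}
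\]
is entire. On large circles that stay at a fixed distance from those points, it is $O(|z|^{-\lambda-1})$. This follows from the right-hand side for $\operatorname{Re}z\ge0$, and by symmetry for $\operatorname{Re}z\le0$. The maximum principle gives $G_i=0$.
\end{proof}

\begin{theorem}\label{thm:unique}
Let $\Omega\subset\D$ be compact and convex, with nonempty interior.
\begin{itemize}
\item If the axis is in the interior of $\Omega$, every detector with finitely many cells has an infinite-dimensional kernel in $L^2(\Omega)$.
\item Otherwise, $A_\rho$ is injective on $L^2(\Omega)$ for all $\rho$ in a dense $G_\delta$ subset of $C^\infty[-1,1]$.
\end{itemize}
\end{theorem}

\begin{proof}
Radial functions have constant data, which proves the first claim. For the second, we may assume that $\Omega\subset\{x_1\ge0\}$. For $v$ in a countable dense subset of $L^2(\Omega)$, let
\[
S_v=\{h\in L^2(\Omega):\norm h_2\le1,\ \langle h,v\rangle\ge1\}.
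\]
These sets are weakly compact, and every $h\ne0$ has a multiple in one of them. Let $U_v$ be the set of $\rho\in C[-1,1]$ such that $A_\rho h\ne0$ for all $h\in S_v$. It is open, by weak compactness. By Baire's theorem, it suffices to show that, for each $m$, any polynomial $P$ is a $C^m$ limit of elements of $U_v$. Indeed, such elements can then be smoothed without leaving $U_v$.

Let $\lambda_i=m+1/(i+1)$, $i\ge1$. The map $\lambda\mapsto\mu_\lambda h$ is holomorphic for $\operatorname{Re}\lambda>-1$. If it vanishes at every $\lambda_i$, then all radial moments of $h$ vanish, and $h=0$. By weak compactness, there is $J$ such that no $h\in S_v$ satisfies $\mu_{\lambda_1}h=\dots=\mu_{\lambda_J}h=0$. Since $A_Ph$ is a trigonometric polynomial, lemma~\ref{lem:powers} shows that the $C^m$ profile $P+\eta\sum_{i\le J}\rho^{\lambda_i}$ belongs to $U_v$ for every $\eta>0$.
\end{proof}

This argument gives no stability. We now show that edges can be recovered stably, even when the axis is inside the object.

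\section{Codes come into play}\label{sec:codes}

Divide $[0,2\pi)$ into \emph{windows} $I$ of equal length $w$, with centres $\theta_I$, and write $\avg{\cdot}$ for the mean over $I$. The length $w$ is always assumed to be small, and the target accuracy is $w^\beta$. Set
\[
k=\big\lceil w^{-(2\beta+1)/(2s)}\big\rceil,\qquad\nu=kw^\beta,\qquad\mu=\frac1{w\sqrt k}.
\]
The two bounds on $s$ in \eqref{eq:range} say precisely that $\nu$ and $\mu$ are bounded by positive powers of $w$. Note also that $w^{2\beta+1}/k\simeq w^{\beta/\alpha}$.

Let $r=\lceil4\beta\rceil$. Fix a function $b$ supported in $[0,1]$, with $|b|\le1$, whose moments of order $0,\dots,r-1$ vanish and whose moment of order $r$ does not. The product of the first $r$ Rademacher functions is an example with values $\pm1$. A small multiple of the $r$-th derivative of a positive bump is a smooth example. A \emph{code} is a function
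\[
\rho_w(\tau)=\sum_{|l|\le2k}\sigma_l\,b(k\tau-l),\qquad\sigma_l\in\{-1,1\}.
\]
All sums over $l$ below have this range.

\subsection{The response to an edge}
Let $q$ be the largest integer with $2q+2<\beta$. For $\iota=\pm1$, $a=(a_0,\dots,a_q)\in\R^{q+1}$, $u\in\R$ and $l\in\Z$, define
\[
\Psi_l^\iota(a,u)=\sum_{i=0}^qa_i\int_0^1\big(\iota(u-l-y)\big)_+^{i+1/2}\,b(y)\,dy .
\]

\begin{lemma}\label{lem:response}
Let $f\in\cE$, and let $I$ contain a regular direction. There are functions $a_j=(a_{j0},\dots,a_{jq})$ on $I$, with $|a_{j0}|\simeq1$ and $\norm{a_{ji}}_{C^{\beta-2-2i}}\lesssim k^{-i}$, such that for all $\theta\in I$
\[
\sum_l\Big|k^{3/2}\!\int\cR(f-f_0)(\theta,\tau)\,b(k\tau-l)\,d\tau-\sum_j\Psi_l^{\iota_j}\big(a_j(\theta),kH_j(\theta)\big)\Big|\lesssim\nu .
\]
\end{lemma}

\begin{proof}
Fix $\theta$. The value $\cR1_{K_i}(\theta,\tau)$ is the alternating sum of the coordinates $x\cdot e_\theta^\perp$ of the points where the line $x\cdot e_\theta=\tau$ crosses $\Gamma_i$. Split this sum by a smooth partition of unity in arclength. By (E1), the crossings away from the contacts are uniformly transversal, so they contribute a function of $\tau$ that is bounded in $C^\beta$.

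Near the contact $x_j$, use the coordinates $y=(x-x_j)\cdot e_\theta^\perp$ and $t=\iota_j(H_j-x\cdot e_\theta)$. The curve is a graph $t=\varphi(y)$, with $\varphi(0)=\varphi'(0)=0$, $\varphi''\simeq1$ and $\norm\varphi_{C^\beta}\lesssim1$. Its contribution vanishes for $t\le0$, is bounded in $C^\beta$ away from $t=0$, and equals $\pm c_i(y_+(t)-y_-(t))$ for small $t>0$. Here $y_\pm$ are the two inverses of $\varphi$.

Call a function $E$ on $t>0$ \emph{negligible} if $|E(t)|\lesssim t^{(\beta-1)/2}$ and its $C^\beta$ seminorm on $[t,2t]$ is $O(t^{-(\beta+1)/2})$, for $t$ in a bounded range. Let $\tilde\varphi$ be the Taylor polynomial of $\varphi$ of degree $\lceil\beta\rceil-1$, with inverses $\tilde y_\pm$. We claim that $y_\pm-\tilde y_\pm$ is negligible. For small $\lambda$, the functions $\varphi_\lambda(y)=\lambda^{-2}\varphi(\lambda y)$ and $\tilde\varphi_\lambda(y)=\lambda^{-2}\tilde\varphi(\lambda y)$ differ by $O(\lambda^{\beta-2})$ in $C^\beta$ on bounded intervals. On either monotone branch over $[1/2,3]$, the inverse $\tilde\varphi_\lambda^{-1}$ is uniformly smooth. Hence $\varphi_\lambda\circ\tilde\varphi_\lambda^{-1}$ is within $O(\lambda^{\beta-2})$ of the identity in $C^\beta$, and so is its inverse. Composing the latter with $\tilde\varphi_\lambda^{-1}$ gives $\norm{\varphi_\lambda^{-1}-\tilde\varphi_\lambda^{-1}}_{C^\beta[1,2]}\lesssim\lambda^{\beta-2}$. With $t=\lambda^2$, this is the claim.

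Next, $\tilde y_\pm(t)=Y(\pm\sqrt t)$, where $Y$ is the smooth local inverse of $y\mapsto y(\tilde\varphi(y)/y^2)^{1/2}$. The even terms of $Y$ cancel in $\tilde y_+-\tilde y_-$, and $q+3/2\ge(\beta-1)/2$. Thus, up to a negligible function,
\[
y_+(t)-y_-(t)=\sum_{i=0}^q\frac{2Y^{(2i+1)}(0)}{(2i+1)!}\,t^{i+1/2}.
\]
The $i$-th coefficient is a smooth function of $\varphi''(0),\dots,\varphi^{(2i+2)}(0)$, that is, of the curvature and its first $2i$ arclength derivatives at $x_j(\theta)$. It is therefore bounded in $C^{\beta-2-2i}$ as a function of $\theta$. For $i=0$ it equals $(8/\varphi''(0))^{1/2}$. Define $a_{ji}$ as this coefficient, multiplied by the signed jump and by $k^{-i}$. A change of variables shows that these terms produce exactly $\Psi_l^{\iota_j}(a_j,kH_j)$.

It remains to test the errors against $b(k\tau-l)$. For a negligible function, the intervals within $1/k$ of $H_j$ contribute $O(k^{-(\beta+1)/2})$. By the vanishing moments, an interval at distance $t\ge1/k$ contributes $O(k^{-1-\beta}t^{-(\beta+1)/2})$. These bounds sum to $O(k^{-(\beta+1)/2})$. A function bounded in $C^\beta$ contributes $O(k^{-\beta})$ in total. After multiplication by $k^{3/2}$, the error is $O(k^{1-\beta/2})$, and $k^{1-\beta/2}=\nu\mu^\beta\le\nu$.
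\end{proof}

The next lemma shows that finitely many of the numbers $\Psi_l^\iota(a,u)$ determine $u$ stably. This is what allows an accuracy $w^\beta$ much finer than the feature size $1/k$ of the code.

\begin{lemma}\label{lem:psi}
The functions $\Psi_l^\iota$ are $C^1$ and have the following properties.
\begin{itemize}
\item[(i)] For bounded $a$, $|\Psi_l^\iota(a,u)|+|\nabla\Psi_l^\iota(a,u)|\lesssim(1+|l-u|)^{-2}$.
\item[(ii)] Let $a,\tilde a$ range over a compact subset of $\{a_0\ne0\}$. There are $L,c>0$ such that, for all $u,\tilde u\in\R$,
\[
\max_{|l-\lfloor u\rfloor|\le L}|\Psi_l^\iota(a,u)-\Psi_l^\iota(\tilde a,\tilde u)|\ge c\min\{1,|a-\tilde a|+|u-\tilde u|\}.
\]
If $\Psi_l^\iota(\tilde a,\tilde u)$ is replaced by $\Psi_l^{-\iota}(\tilde a,\tilde u)$ or by $0$, the maximum is at least $c$.
\end{itemize}
\end{lemma}

\begin{proof}
Differentiability holds because $b$ is bounded and $t_+^{-1/2}$ is locally integrable. Claim (i) follows from the vanishing moments, since $q+1/2-r\le-2$.

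For (ii), we take $\iota=-1$, the other case being symmetric, and we may assume $u\in[0,1)$. Let $S_{a,u}(v)=\sum_ia_i(v-u)^{i+1/2}$. If the claim fails, take counterexamples with $L\to\infty$ and $c\to0$, and pass to a subsequence along which the parameters converge, possibly with $|\tilde u|\to\infty$. If the signs agree and the two limits coincide, divide first by the distance between the parameters. In every case we obtain
\begin{equation}\label{eq:vanish}
\int_0^1S(l+y)b(y)\,dy=0\qquad\text{for all large }l,
\end{equation}
where $S$ is either $S_{a,u}$, or $S_{a,u}-S_{\tilde a,\tilde u}$ with $(a,u)\ne(\tilde a,\tilde u)$, or the derivative of $S_{a,u}$ in a nonzero direction $(\dot a,\dot u)$.

None of these functions vanishes identically for large $v$. In the second case, this is because $u$ is the only zero of odd order of the polynomial $S_{a,u}^2$. In the third, the coefficient of $(v-u)^{-1/2}$ is $-a_0\dot u/2$, so $S=0$ would force $\dot u=0$ and then $\dot a=0$. Hence, for large $v$, $S$ is a convergent series in decreasing powers of $v$, with a leading term $c'v^\lambda$ where $c'\ne0$ and $\lambda\in\frac12+\Z$. By Taylor's formula, the integral in \eqref{eq:vanish} is asymptotic to $c'\binom\lambda r l^{\lambda-r}\int y^rb(y)\,dy\ne0$, a contradiction.
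\end{proof}

\subsection{A code that separates local models}
Fix a large constant $B_1$. On a window $I$, we use polynomials in $\theta-\theta_I$ of degree less than $r$, with coefficients in $k^{-\beta}\Z$. A \emph{branch} is a triple $(\iota,a,p)$ made of a sign, an $\R^{q+1}$-valued polynomial and a scalar polynomial, all with coefficients bounded by $B_1$, such that
\[
|p|\le3/2,\qquad|a_0|\ge1/B_1,\qquad|p'|+|p''|\ge1/B_1\qquad\text{at }\theta_I .
\]
A \emph{local model} consists of a polynomial $P$ with coefficients bounded by $k^{r+2}$, and of at most $B_1$ branches $(\iota_j,a_j,p_j)$ with $|p_j-p_{j'}|+|p_j'-p_{j'}'|\ge1/B_1$ at $\theta_I$ for $j\ne j'$. Its \emph{signal} is
\[
F(\theta)=P(\theta)+\sum_l\sigma_l\sum_j\Psi_l^{\iota_j}\big(a_j(\theta),kp_j(\theta)\big),\qquad\theta\in I .
\]
There are at most $w^{-C}$ local models.

Given two local models on $I$, call a branch $(\iota,a,p)$ of the first and a branch $(\tilde\iota,\tilde a,\tilde p)$ of the second \emph{partners} if $|p-\tilde p|+|p'-\tilde p'|<1/(2B_1)$ at $\theta_I$. Each branch has at most one partner. If a branch has a partner of the same sign, its \emph{mismatch} is
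\[
\min\Big\{1,\ \sup_I\big(|a-\tilde a|+k|p-\tilde p|\big)\Big\},
\]
and otherwise its mismatch is $1$. Let $D$ be the largest mismatch among the branches of both models, with $D=0$ if there are none.

\begin{lemma}\label{lem:code}
For small $w$, the signs $\sigma_l$ can be chosen so that, for every window $I$ and every two local models on $I$, with signals $F$ and $\tilde F$,
\begin{equation}\label{eq:code}
\avg{|F-\tilde F|}\gtrsim D+\sup_I|F-\tilde F| .
\end{equation}
\end{lemma}

\begin{proof}
Fix the window and the two models, and write
\[
F-\tilde F=P-\tilde P+\sum_l\sigma_l\Delta_l,\qquad T=D+\sup_I|P-\tilde P| .
\]
The functions $\Delta_l$ do not depend on the signs. We use repeatedly that a polynomial of degree less than $r$ exceeds half of its maximum modulus on a fixed fraction of $I$. This already settles the case $D=0$, so let $D>0$.

Group each branch with its partner, if it has one. By lemma~\ref{lem:psi}(i), a group contributes to $\Delta_l(\theta)$ at most $CD\sum_p(1+|l-kp(\theta)|)^{-2}$, where $p$ runs over the group. In particular,
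\begin{equation}\label{eq:upperD}
\sum_l|\Delta_l(\theta)|\lesssim D,\qquad\sup_I|F-\tilde F|\lesssim T .
\end{equation}

Take a branch $(\iota,a,p)$ with mismatch $D$, and consider $\sum_{|i|\le L}\avg{|\Delta_{\lfloor kp\rfloor+i}|}$. The indices involved are at most $2k$ in modulus. By lemma~\ref{lem:psi}(ii), the group of this branch alone gives this sum a value of at least $cD$. For a branch $\tilde p$ outside the group, one of $|p-\tilde p|$ and $|p'-\tilde p'|$ is bounded below on $I$. Thus $\avg{(1+k|p-\tilde p|)^{-2}}\lesssim1/(kw)$, and the other groups change the sum by $O(D/(kw))=o(D)$. It follows that, for some $i$, the index $l(\theta)=\lfloor kp(\theta)\rfloor+i$ satisfies
\begin{equation}\label{eq:lowerD}
\avg{|\Delta_{l(\theta)}(\theta)|}\gtrsim D .
\end{equation}
One of $|p'|$ and $|p''|$ is bounded below on $I$. Hence each level set of $l(\theta)$ has length $O(k^{-1/2})$, and the fractions $\pi_l=\avg{1_{l(\theta)=l}}$ satisfy $\sum_l\pi_l^2\le\max_l\pi_l\lesssim\mu$.

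Now let the signs be independent and uniform. With $\chi(\theta)=\sign\Delta_{l(\theta)}(\theta)$, we have
\[
\avg{|F-\tilde F|}\ge\avg{\chi\,\sigma_{l(\theta)}(F-\tilde F)}=\avg{|\Delta_{l(\theta)}(\theta)|}+Z,
\]
where
\[
Z=\sum_l\sigma_l\avg{\chi1_{l(\theta)=l}(P-\tilde P)}+\sum_{l\ne l'}\sigma_l\sigma_{l'}\avg{\chi1_{l(\theta)=l}\Delta_{l'}} .
\]
By \eqref{eq:upperD}, the moduli of the coefficients with first index $l$ sum to $O(\pi_lT)$. Therefore $\E Z^2\lesssim\mu T^2$. Bonami's inequality \cite[theorem 9.21]{ODonnell} states that a polynomial of degree at most two in independent signs satisfies $\norm Z_{L^m}\le(m-1)\norm Z_{L^2}$ for $m\ge2$. So the event $|Z|>\mu^{1/4}T$ has probability at most $C_m\mu^{m/4}$. Since $\mu$ is bounded by a positive power of $w$, a union bound with $m$ large provides signs for which $|Z|\le\mu^{1/4}T$ for all windows and all pairs of models.

For these signs, \eqref{eq:lowerD} and \eqref{eq:upperD} give, respectively,
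\[
\avg{|F-\tilde F|}\ge cD-\mu^{1/4}T,\qquad\avg{|F-\tilde F|}\ge c\sup_I|P-\tilde P|-CD .
\]
Adding a large multiple of the first inequality to the second yields $\avg{|F-\tilde F|}\gtrsim T$ for small $w$. Together with \eqref{eq:upperD}, this proves \eqref{eq:code}.
\end{proof}

\subsection{Convergence rates for the coded cell}
From now on, $\rho_w$ is a code provided by lemma~\ref{lem:code}. To cover both a binary and a fixed profile, we consider data of the form
\begin{equation}\label{eq:data2}
y_n=A_{\rho_w}f(\theta_n)+g^0(\theta_n)+\delta\epsilon_n,\qquad\delta\ge0 .
\end{equation}
The function $g^0$ is unknown, and we assume:
\begin{itemize}
\item[(G)] on each window, $g^0$ is uniformly within $w^{2\beta}$ of a real polynomial in $\theta-\theta_I$ of degree less than $r$, with coefficients bounded by $k^r$.
\end{itemize}
On each window, the estimator selects a local model that minimizes
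\[
\sum_{n:\ \theta_n\in I}\big|k^{3/2}y_n-F(\theta_n)\big| .
\]
From its branches $\hat p_j$ it forms the union of short segments
\[
\widehat\Gamma_I=\bigcup_j\big\{\hat p_j(\theta)e_\theta+te_\theta^\perp:\ \theta\in I,\ |t-\hat p_j'(\theta)|\le w^{\beta/2}\big\},
\]
and it returns $\widehat\Gamma=\bigcup_I\widehat\Gamma_I$.

\begin{proposition}\label{prop:local}
There is $C_1$ such that the following holds for small $w$. Let $f\in\cE$, assume (G), and let
\begin{equation}\label{eq:N}
N\ge C_1\big(w^{-1}+\delta^2w^{-\beta/\alpha}\big)\log(1/w).
\end{equation}
Then, with probability at least $1-w^\beta$, for every window $I$ containing a regular direction, every contact at an angle in $I$ is within $Cw^\beta$ of $\widehat\Gamma_I$, and every point of $\widehat\Gamma_I$ is within $Cw^\beta$ of $\Gamma$.
\end{proposition}

\begin{proof}
Fix such a window. We first construct a local model close to the data. Take the Taylor polynomials at $\theta_I$ of $H_j$ and of the functions $a_{ji}$ in lemma~\ref{lem:response}, together with $k^{3/2}$ times the polynomial in (G), and round their coefficients. By \eqref{eq:nondeg}, this is a local model if $B_1$ is large in terms of $\beta$ and $B$. Denote its signal by $F^\dag$. The errors in $kH_j$, in $a_{ji}$ and in $k^{3/2}g^0$ are all $O(\nu)$, because
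\[
kw^\beta=\nu,\qquad k^{-i}w^{\beta-2-2i}=\nu\mu^{2i+2},\qquad k^{3/2}w^{2\beta}\le\nu,\qquad k^{1-\beta}\le\nu .
\]
As for the background, $\norm{\rho_w}_2\lesssim1$, and $\rho_w$ is the $r$-th derivative of a function with $L^2$ norm $O(k^{-r})$. By interpolation, the integral in \eqref{eq:smoothing} is $O(k^{-2s-1})$, and so
\[
k^{3/2}\avg{|A_{\rho_w}f_0|}\lesssim k^{1-s}w^{-1/2}\le\nu .
\]
Using lemmas~\ref{lem:response} and~\ref{lem:psi}(i), we obtain for $\theta_n\in I$
\[
k^{3/2}y_n=F^\dag(\theta_n)+\zeta(\theta_n)+\bar\delta\epsilon_n,\qquad\avg{|\zeta|}\lesssim\nu,\qquad\bar\delta=k^{3/2}\delta .
\]

Next, consider another signal $F$. Put $x=F-F^\dag$ and $X=\sup_I|x|$, and suppose that $X>0$. The excess loss of one observation is $\xi=|\zeta+\bar\delta\epsilon-x|-|\zeta+\bar\delta\epsilon|$, and $|\xi|\le X$. The even function $\Lambda(t)=\E|t+\bar\delta\epsilon|$ satisfies
\[
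|\Lambda'|\le1,\qquad0\le\Lambda''\le1/\bar\delta,\qquad\Lambda(t)-\Lambda(0)\gtrsim\frac{t^2}{\bar\delta+|t|},
\]
where the upper bound on $\Lambda''$ is void if $\delta=0$. Consequently,
\[
\Lambda(\zeta-x)-\Lambda(\zeta)\ge\Lambda(x)-\Lambda(0)-|\zeta|\min\{2,X/\bar\delta\}\ge\frac{cx^2-3X|\zeta|}{\bar\delta+X}.
\]
By \eqref{eq:code}, $\avg{x^2}\gtrsim X^2$. Hence there is $C_2\ge1$ such that, if $X\ge C_2\nu$, the mean of $\xi$ for an angle uniform in $I$ is at least $cX^2/(\bar\delta+X)$.

The window contains at least $Nw/(4\pi)$ angles, except with probability $e^{-cNw}$. Conditionally on which angles fall in $I$, Hoeffding's inequality then shows that a signal with $X\ge C_2\nu$ fits at least as well as $F^\dag$ with probability at most
\[
\exp\big(-cNw\min\{1,\nu^2/\bar\delta^2\}\big)\le w^{c'C_1}.
\]
Here we used \eqref{eq:N} and $w\nu^2/k^3=w^{2\beta+1}/k\simeq w^{\beta/\alpha}$. Take $C_1$ large, and sum over the windows and the models. With probability at least $1-w^\beta$, the selected model has $X<C_2\nu$ on every window under consideration.

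On this event, \eqref{eq:code} gives $D\lesssim\nu$, and in particular $D<1$. The selected branches are therefore in bijection with the true ones, and $|\hat p_j-H_j|\lesssim\nu/k=w^\beta$ on $I$. Markov's inequality for polynomials, applied to $\hat p_j$ minus the Taylor polynomial of $H_j$, gives $|\hat p_j'-H_j'|\lesssim w^{\beta-1}=o(w^{\beta/2})$. Since $x_j=H_je_\theta+H_j'e_\theta^\perp$, the contact $x_j(\theta)$ is within $Cw^\beta$ of the segment associated with $j$ and $\theta$. Conversely, a point of this segment differs from $x_j(\theta)$ by $O(w^\beta)$ along the normal and by $O(w^{\beta/2})$ along the tangent. As the curvature is bounded, it is within $Cw^\beta$ of $\Gamma$.
\end{proof}

\begin{theorem}\label{thm:upper}
Assume \eqref{eq:range}. For every $N\ge2$ and $0\le\delta\le1$, there are a detector with one cell, whose profile takes only the values $0$ and $1$, and an estimator $\widehat\Gamma$ such that
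\[
\sup_{f\in\cF}\E\big[d(\widehat\Gamma,\Gamma)\big]\lesssim\Big(\frac{\delta^2\log N}N\Big)^\alpha+\Big(\frac{\log N}N\Big)^\beta .
\]
\end{theorem}

\begin{proof}
We may assume that $N$ is large. Choose the number of windows as
\[
\frac{2\pi}w=\Big\lfloor c\min\Big\{\frac N{\log N},\Big(\frac N{\delta^2\log N}\Big)^{\alpha/\beta}\Big\}\Big\rfloor ,
\]
with $c$ so small that \eqref{eq:N} holds at the noise level $2\delta$. Take $b$ with values $\pm1$, and let $\rho=(1+\rho_w)/2$ on $[-1,1]$. Then $y_n=2g_n$ has the form \eqref{eq:data2}, with the constant function $g^0=\int f$. For $f\in\cF$, proposition~\ref{prop:local} applies to every window and gives $\E[d(\widehat\Gamma,\Gamma)]\lesssim w^\beta$.
\end{proof}

Superposing codes gives a forward operator that does not change with $N$, as in \cite{BR}.

\begin{corollary}\label{cor:fixed}
There are a continuous profile $\rho\colon[-1,1]\to[0,1]$ and $\kappa>0$ with the following property. For every fixed $\delta\le1$, there are estimators based on $A_\rho$ whose maximal risk over $\cF$ is $O(N^{-\kappa})$ for all $N$, and $O((\log^3N/N)^\alpha)$ along a sequence $N\to\infty$.
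\end{corollary}

\begin{proof}
Take $b$ smooth. Let $w_j=2\pi/n_j$, where $n_1$ is large and $n_{j+1}=n_j^r$, and let $k_j$ be the corresponding values of $k$. Define $\rho=\frac12+\sum_{j\ge1}2^{-j-1}\rho_{w_j}$. For each $j$, the data $2^{j+1}g_n$ have the form \eqref{eq:data2}, with $w=w_j$, noise level $2^{j+1}\delta\lesssim\log(1/w_j)$, and
\[
g^0=2^j\int f+\sum_{i\ne j}2^{j-i}A_{\rho_{w_i}}f .
\]
For $i<j$ we have $k_i\lesssim w_j^{-1/4}$, and the $m$-th derivative of $A_{\rho_{w_i}}f$ is $O(k_i^m)$ for $m\le r$. Its Taylor remainder on a window is thus $O(w_j^{3r/4})=O(w_j^{3\beta})$. For $i>j$, since $f$ has bounded variation, an integration by parts gives $|A_{\rho_{w_i}}f|\lesssim1/k_i\lesssim w_j^{3\beta}$. Hence (G) holds for large $j$.

By proposition~\ref{prop:local}, the risk is $O(w_j^\beta)$ whenever $N\ge N_j=\lceil Cw_j^{-\beta/\alpha}\log^3(1/w_j)\rceil$. This proves the second claim. Using the largest $j$ with $N_j\le N$ proves the first, for any $\kappa<\alpha/r$.
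\end{proof}

\section{No finite detector does better}\label{sec:lower}

We now fix an arbitrary detector $A$ with $M$ cells, which may depend on $N$ and $\delta$. The constants in this section do not depend on its profiles.

\subsection{Hiding an edge behind the background}
Let $K_0$ be the disc of radius $1/8$ centred at the origin. Near its top, its boundary is a graph $x_2=\varphi_0(x_1)$. Let $K_w$ be obtained by replacing $\varphi_0$ with $\varphi_0+w^\beta\chi(x_1/w)$, where $\chi\in C_c^\infty(-1,1)$, $0\le\chi\le1$ and $\chi(0)=1$. Put $h=1_{K_w}-1_{K_0}$. A subscript $z,\psi$ denotes a rotation by $\psi$, followed by a translation by $z$, where
\[
z\in Q=\{z\in\R^2:|z-(1/2,0)|\le1/8\}.
\]
The boundary of $K_w$ is bounded in $C^\beta$ and has curvature $8+O(w^{\beta-2})$. So, for large $B$ and small $w$, the image $(1_{K_w})_{z,\psi}$ belongs to $\cF$. The same is true if several disjoint bumps are added to the disc.

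\begin{lemma}\label{lem:hide}
For small $w$, there are $z\in Q$ and a set of angles $\psi$ of measure at least $\pi$ such that, for each of these angles, some $u_\psi$ supported in $\D$ satisfies
\[
\norm{u_\psi}_{H^s}\le1,\qquad\norm{A(h_{z,\psi}-u_\psi)}_{L^2(0,2\pi)}^2\lesssim w^{\beta/\alpha}.
\]
\end{lemma}

\begin{proof}
For a function $g$, write $m_g(\omega)=\int_0^{2\pi}|\hat g(\omega e_\theta)|^2\,d\theta$. We first show that
\begin{equation}\label{eq:circ}
m_h(\omega)\lesssim\frac{w^{2\beta+1}}{1+|\omega|}.
\end{equation}
This is clear for $|\omega|\le1$. With $\varphi_\lambda(y)=\varphi_0(y)+\lambda w^\beta\chi(y/w)$, we have
\[
\hat h(\omega e_\theta)=w^\beta\int_0^1\!\!\int\chi(y/w)\,e^{-i\omega(y\cos\theta+\varphi_\lambda(y)\sin\theta)}\,dy\,d\lambda .
\]
For $|y|\le w$, we have $|\varphi_\lambda'|\lesssim w$ and $|\varphi_\lambda''|\simeq1$. By van der Corput's lemma, the inner integral is $O(|\omega|^{-1/2})$ if $|\cos\theta|\le Cw$, and $O(\min\{w,|\omega\cos\theta|^{-1}\})$ otherwise. Squaring and integrating in $\theta$ gives \eqref{eq:circ}.

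In this proof, let $k=\lfloor c_0w^{-(2\beta+1)/(2s)}\rfloor$, with $c_0$ to be chosen. Let $h^\flat$ be the convolution of $h$ with a smooth, radial, compactly supported mollifier at scale $1/k$. Let $\mathcal H$ be the Hilbert space of functions in $H^s(\R^2)$ supported in $\D$. Consider the closed subspace of those $u\in\mathcal H$ for which all Fourier coefficients of $Au$ of order $|n|\le3k$ vanish. Its orthogonal complement $V$ has dimension at most $M(6k+1)$. Let $u^{z,\psi}$ be the orthogonal projection of $h^\flat_{z,\psi}$ onto $V$.

Let $\E$ denote the mean over $z\in Q$ and $\psi\in[0,2\pi)$. For a unit vector $v\in V$, Plancherel's theorem in $z$ and \eqref{eq:circ} give
\[
\E\big|\langle h^\flat_{z,\psi},v\rangle_{H^s}\big|^2\lesssim\sup_\omega(1+\omega^2)^sm_{h^\flat}(\omega)\lesssim w^{2\beta+1}k^{2s-1}.
\]
Summing over an orthonormal basis of $V$ and taking $c_0$ small, we obtain
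\begin{equation}\label{eq:unorm}
\E\norm{u^{z,\psi}}_{H^s}^2\le1/4 .
\end{equation}

We now estimate the data, one cell at a time. Extend its profile by zero, and split it as $\rho=\rho^-+\rho^+$, where $\rho^-$ has the frequencies $|\omega|\le k$. For any $\varrho\in L^2(\R)$, Plancherel's theorem in the variable $z\cdot e_\theta$ gives
\[
\E\norm{A_\varrho g_{z,\psi}}_2^2\lesssim\int m_g(\omega)|\hat\varrho(\omega)|^2\,d\omega .
\]
Since $m_{h-h^\flat}(\omega)\lesssim\min\{1,|\omega|/k\}\,m_h(\omega)$, it follows that
\begin{equation}\label{eq:high}
\E\norm{A_\rho(h-h^\flat)_{z,\psi}}_2^2+\E\norm{A_{\rho^+}h^\flat_{z,\psi}}_2^2\lesssim w^{2\beta+1}/k .
\end{equation}
By construction, the data of $g=h^\flat_{z,\psi}-u^{z,\psi}$ contain only harmonics of order $|n|>3k$. For such $n$, $|\omega|\le k$ and $x\in\D$, the $n$-th Fourier coefficient of $\theta\mapsto e^{i\omega x\cdot e_\theta}$ has modulus $|J_n(\omega|x|)|\le(ek/(2|n|))^{|n|}\le2^{-|n|}$. This bounds the part of these harmonics due to $\rho^-$, and we get
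\[
\norm{A_\rho g}_2\le\norm{A_{\rho^+}h^\flat_{z,\psi}}_2+\norm{A_{\rho^+}u^{z,\psi}}_2+C2^{-k}\norm g_1 .
\]
By \eqref{eq:smoothing}, the middle term is at most $Ck^{-s-1/2}\norm{u^{z,\psi}}_{H^s}$. Together with \eqref{eq:unorm} and \eqref{eq:high}, this yields
\[
\E\norm{A(h_{z,\psi}-u^{z,\psi})}_2^2\lesssim w^{2\beta+1}/k+k^{-2s-1}\lesssim w^{\beta/\alpha}.
\]
By Markov's inequality, both claimed bounds hold for at least half of the pairs $(z,\psi)$. Fubini's theorem provides $z$.
\end{proof}

We use Fano's inequality (see \cite[chapter 2]{Tsybakov}) in the following form. Suppose that $n\ge4$ images have edge sets at pairwise $d$-distance at least $\eta$, and that the mutual information between a uniformly chosen image and the data is at most $\frac14\log n$. Then every estimator has risk at least $\eta/8$ at one of these images.

\begin{theorem}\label{thm:lower}
Assume \eqref{eq:range}, let $B$ be large, and fix $M$ and $a>0$. There is $c>0$ such that, for all large $N$, all $N^{-a}\le\delta\le1$, every detector with $M$ cells and every estimator $\widehat\Gamma$,
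\[
\sup_{f\in\cF}\E\big[d(\widehat\Gamma,\Gamma)\big]\ge c\Big(\frac{\delta^2\log N}N\Big)^\alpha+\frac c{(N\log N)^\beta}.
\]
\end{theorem}

\begin{proof}
The set of angles in lemma~\ref{lem:hide} contains $n\gtrsim1/w$ angles at mutual distance at least $40w$. The corresponding images $(1_{K_w})_{z,\psi}-u_\psi$ belong to $\cF$. Their bumps are disjoint, so their edge sets are at least $w^\beta$ apart. The Kullback--Leibler divergence from the law of their data to the law for $1_{z+K_0}$ is
\[
\frac N{4\pi\delta^2}\norm{A(h_{z,\psi}-u_\psi)}_2^2\lesssim\frac{Nw^{\beta/\alpha}}{\delta^2},
\]
and this also bounds the mutual information. Choose $w^{\beta/\alpha}=c_1\delta^2\log N/N$. Then $\log n\gtrsim\log N$, uniformly in $c_1\le1$. For $c_1$ small, Fano's inequality gives the first term.

For the second term, fix $z\in Q$ and $\simeq1/w$ positions for disjoint bumps on the circle. Switching each bump on or off gives at least $2^{c/w}$ images in $\cF$, with edge sets at least $w^\beta$ apart. Each component of $Af$ is bounded by $\pi$. By the capacity formula for the Gaussian channel, the mutual information is at most $\frac12MN\log(1+\pi^2/\delta^2)\lesssim N\log N$. Fano's inequality applies with $1/w=CN\log N$.
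\end{proof}

Combining theorems~\ref{thm:upper} and~\ref{thm:lower}, we obtain the optimal rates in both noise regimes.

\begin{corollary}\label{cor:minimax}
Under the assumptions of theorem~\ref{thm:lower}, let $R_N$ be the infimum of $\sup_{f\in\cF}\E[d(\widehat\Gamma,\Gamma)]$ over all detectors with $M$ cells and all estimators. Then, for every $M\ge1$, as $N\to\infty$:
\begin{itemize}
\item if $\delta\in(0,1]$ is fixed, then $R_N\simeq(\delta^2\log N/N)^\alpha$;
\item if $\delta=N^{-a}$ with $2a+1\ge\beta/\alpha$, then $(N\log N)^{-\beta}\lesssim R_N\lesssim(\log N/N)^\beta$, with constants that may depend on $a$.
\end{itemize}
\end{corollary}

\subsection{Linear estimators}
If $f=1_K\in\cF$, the convex hull of $\widehat\Gamma$, intersected with $\D$, differs from $K$ by an area $O(d(\widehat\Gamma,\Gamma))$. For such images, theorem~\ref{thm:upper} therefore also bounds the mean squared $L^2$ error. Nothing of the kind is possible with a linear method.

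\begin{proposition}\label{prop:linear}
For each $M$ there is $c>0$ with the following property. For every detector with $M$ cells, all $N$ and $\delta$, and every estimator $\hat f$ that is affine in $(g_n)$ for given angles, there is a disc $K$ of radius $1/8$ with $1_K\in\cF$ for which $\E\norm{\hat f-1_K}_2\ge c$.
\end{proposition}

\begin{proof}
Fix $M+2$ distinct numbers $t_i\in[3/8,5/8]$, and let $\bar f_i$ be the mean of $1_{z+K_0}$ over $|z|=t_i$. These radial functions are linearly independent, because their supports have different outer radii. Each $A\bar f_i$ is a constant vector in $\R^M$. So there are $\lambda_i$ with $\sum\lambda_i=0$, $\sum|\lambda_i|=2$ and $\sum\lambda_iA\bar f_i=0$. The two mixtures of discs $f^\pm=\sum(\lambda_i)_\pm\bar f_i$ produce data with the same law, while $\norm{f^+-f^-}_2\ge2c$ by linear independence. Hence the risk is at least $c$ at one of them. Since the estimator is affine, its risk at a mixture is at most the mean of its risks at the discs.
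\end{proof}

\section{Discussion and outlook}\label{sec:outlook}

For curved edges, the optimal rate of a finite detector does not depend on the number of cells, and one static mask attains it. The proofs also explain the exponent. Up to the frequency $k$, a finite detector records only $O(k)$ numbers, and the background can imitate all of them unless $k^{2s}w^{2\beta+1}\gtrsim1$. An edge displacement of size $w^\beta$ must therefore be read at higher frequencies, where its energy in the data is at most of order $w^{2\beta+1}/k$. The code of section~\ref{sec:codes} works at exactly this frequency.

Several questions remain open. For $s\ge(2\beta+1)/4$, theorem~\ref{thm:upper} gives every fixed noise exponent below $\beta/(2\beta+3)$ by inclusion, but we do not know the optimal one. We prove no rate in directions normal to flat pieces of an edge, and we do not know whether one profile can be nearly optimal for all $N$. Finally, the estimator searches a dictionary whose size is a high power of $N$, and we have not tested it numerically. It would be valuable to know whether a convex shearlet penalty, combined with a coded cell, can reach the same rates.

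\end{document}
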